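\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\EB}{\mathcal{E}^{\mathrm{Bayes}}}
\newcommand{\RB}{R_{\mathrm{bench}}}
\newcommand{\RC}{R_{\mathrm{class}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Square-Root Law for Learning to Benchmark:\\ Minimax Rates for the Bayes Error with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

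\begin{abstract}
We study how accurately the Bayes misclassification error can be estimated from $N$ samples of each of $\lambda$ equally likely classes with $\gamma$-H\"older densities on $[0,1]^d$. Let $\rho=\gamma/(2\gamma+d)$. From two classes up to nearly $\log^2N$ classes, we prove that the minimax root mean squared error is of exact order
\[
\lambda^{-1}N^{-\rho}\big(\sqrt\lambda/\log N\big)^{1-\rho}.
\]
The square root has the same origin as the one in quantum search. Our estimator applies an ensemble over bandwidths to a band-limited approximation of the maximum, built from nested Chebyshev polynomials. We also find the exact order for $\log^2N\le\lambda\le e^{\sqrt N}$, which follows a different law. In the narrow band between the two ranges, the rate is determined up to a power of $\log\log N$. These results quantify how much easier it is to learn the Bayes error than to learn a classifier that attains it.
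\end{abstract}

\section{Introduction}

This paper determines how accurately the best achievable classification error can be learned, as a function of both the sample size and the number of classes. Let $(X,T)$ be a feature--label pair in $[0,1]^d\times\{1,\dots,\lambda\}$. The labels are equally likely, and $f_i$ is the density of $X$ given $T=i$. A classifier $C$ has error $\mathcal E_C=\Pr(C(X)\ne T)$. The smallest possible value is the Bayes error
\begin{equation}\label{eq:bayes}
\EB=1-\frac1\lambda\int f^*(x)\,dx,\qquad f^*=\max_{1\le i\le\lambda}f_i .
\end{equation}

One line of work estimates divergences that bound \eqref{eq:bayes}, for two classes \cite{berisha,moon} or for several \cite{sekeh}. Noshad, Xu and Hero \cite{nxh} proposed to estimate \eqref{eq:bayes} itself, without first learning an optimal classifier, and called this \emph{learning to benchmark}. For an ensemble estimator with Chebyshev weights and $\gamma\ge d$, they state a mean squared error (MSE) of $O(\lambda^2/N)$. Their program raises two questions. How much easier is benchmarking than classifying? What happens to the advantage as classes are added?

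The closest minimax results concern two classes, where \eqref{eq:bayes} is an affine function of $\|f_1-f_2\|_1$. For the $L_1$ norm of a H\"older signal in one-dimensional white noise, Lepski, Nemirovski and Spokoiny \cite{lns} obtained the upper bound $(N\log N)^{-\rho}$, and a lower bound that is smaller by a power of $\log N$. They used Fourier approximation and moment matching. These methods were sharpened in \cite{cailow} and applied to discrete distributions in \cite{jhw}. Han, Jiao and Mukherjee \cite{hjm} showed that $(N\log N)^{-\rho}$ is optimal over larger Besov balls and left the H\"older case open. For many classes, $\log\int f^*$ is known as maximal leakage, and its estimation on finite alphabets is studied in \cite{iwk}. Polynomial approximations of the maximum are used in \cite{lee} to estimate the value of a linear bandit. None of these works gives the sharp joint dependence on $N$ and $\lambda$.

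Our contributions are the following.
\begin{itemize}
\item We find the minimax rate of benchmark learning, up to constants independent of $N$ and $\lambda$, for every $\lambda\le e^{\sqrt N}$ outside a narrow band just below $\log^2N$ (Theorem~\ref{thm:main}). The result holds for every smoothness and dimension.
\item We construct an ensemble estimator for band-limited functions of the class densities (Theorem~\ref{thm:ens}). We then approximate the maximum of $\lambda$ numbers to within $O(\eps)$ using frequencies of Euclidean norm $O(\lambda^{1/4}/\eps)$ (Theorem~\ref{thm:max}).
\item We give a lower bound method based on priors that depend analytically on a parameter shared by the classes (Theorem~\ref{thm:transfer}). A multiscale choice of these priors matches the upper bound with no loss of $\log\lambda$ factors.
\end{itemize}

Section~\ref{sec:rates} introduces a base learner and states the rates. Section~\ref{sec:ens} builds the ensemble learner, and Section~\ref{sec:lower} describes the lower bounds. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

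\section{Benchmark Learning with Many Classes}\label{sec:rates}

We observe $N$ independent samples from each $f_i$. Fix $d\ge1$, $\gamma>0$, $H>1$ and $0\le C_L<1<C_U$. Put $q=\lceil\gamma\rceil-1$.

\medskip\noindent\textbf{Assumptions:}

\textbf{A.1.} Each density satisfies $C_L\le f_i\le C_U$ on $[0,1]^d$.

\textbf{A.2.} The partial derivatives of $f_i$ of orders $0,\dots,q$ are bounded by $H$. Those of order $q$ are $(\gamma-q)$-H\"older with constant $H$.

\medskip
The minimax risks of benchmarking and of classifying are
\[
\RB=\inf_{\widehat{\mathcal E}}\sup\big(\E(\widehat{\mathcal E}-\EB)^2\big)^{1/2},
\qquad
\RC=\inf_{\widehat C}\sup\E\big(\mathcal E_{\widehat C}-\EB\big),
\]
where the suprema are over all $\bff=(f_1,\dots,f_\lambda)$ satisfying A.1 and A.2.

Throughout, $N$ is sufficiently large and $2\le\lambda\le e^{\sqrt N}$. The threshold for $N$, the constants $c,C$, and the constants in $\asymp$ depend only on $d,\gamma,H,C_L,C_U$. We write $\|\cdot\|$ for the total variation norm of a measure, $\sinc u=(\sin u)/u$, and $T_m$ for the Chebyshev polynomial of degree $m$. We set
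\[
\rho=\frac{\gamma}{2\gamma+d},\qquad L=\log N,\qquad \ell=\log\log N .
\]
For $1/3\le k\le\sqrt N$, let $h_k=1/\lceil (N/k)^{1/(2\gamma+d)}\rceil$ and $\Delta_k=(k/N)^\rho$. Then
\begin{equation}\label{eq:scale}
h_k^\gamma\asymp\Delta_k,\qquad Nh_k^d\Delta_k^2\asymp k .
\end{equation}
We abbreviate $\Delta=\Delta_{\log\lambda}$.

\subsection{Base Learner}

For the upper bounds, split each sample into thirds and take a Poisson number of points, with mean $N'=N/6$, from each third. The data run out with probability at most $3\lambda e^{-cN}$. This is negligible for all rates below, once estimates of $\EB$ are clipped to $[0,1]$. We may therefore assume that we have three independent \emph{batches}. Each batch consists of independent Poisson processes with intensities $N'f_1,\dots,N'f_\lambda$.

Partition the cube into cells of side $h$. Let $K_h(x,y)$ be the kernel of the $L_2$ projection onto functions that are polynomials of degree at most $q$ on each cell. It vanishes unless $x$ and $y$ share a cell. By scaling and Taylor's theorem,
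\begin{equation}\label{eq:kernel}
|K_h|\le Ch^{-d},\qquad \Big|\int K_h(x,y)f_i(y)\,dy-f_i(x)\Big|\le Ch^\gamma .
\end{equation}

\begin{definition}
Let $h=h_{\log\lambda}$ and $\tilde f_i(x)=\frac1{N'}\sum_XK_h(x,X)$, where the sum is over the points of class $i$ in the first batch. The base learner substitutes $\tilde f^*=\max_i\tilde f_i$ into \eqref{eq:bayes}.
\end{definition}

\begin{lemma}\label{lem:pilot}
Let $Z=Z(x)=\max_i|\tilde f_i(x)-f_i(x)|$. Then $\E Z^2\le C\Delta^2$. Moreover, there is $C_1\ge1$ such that $\E[Z^2\mathbf 1\{Z>u\Delta\}]\le C\Delta^2\lambda^{-u/2}$ for all $u\ge C_1$.
\end{lemma}

\begin{proof}
Let $t=(\log\lambda)/\Delta$. By \eqref{eq:scale} and \eqref{eq:kernel}, $t|K_h|/N'\le C$. The exponential formula for Poisson processes gives
\[
\log\E e^{\pm t(\tilde f_i(x)-f_i(x))}\le Cth^\gamma+Ct^2/(Nh^d)\le C\log\lambda .
\]
Summing over classes and signs gives $\Pr(Z>u\Delta)\le\lambda^{C-u}$. Both claims follow by integration.
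\end{proof}

\subsection{Convergence Analysis}

The base learner works at the rate at which a classifier can be learned. For two classes this rate is classical \cite{yang}, and the extension to $\lambda$ classes is routine.

\begin{theorem}\label{thm:class}
$\lambda\RC\asymp(\log\lambda/N)^\rho$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
\textup{(a)} If $2\le\lambda\le(\log N)^2/(\log\log N)^{40}$, then
\[
\lambda\RB\asymp N^{-\rho}\Big(\frac{\sqrt\lambda}{\log N}\Big)^{1-\rho}.
\]
\textup{(b)} If $(\log N)^2\le\lambda\le e^{\sqrt N}$, then
\[
\lambda\RB\asymp\Big(\frac{\log\lambda}{N}\Big)^{\rho}\Big(\frac{b}{\log\lambda}\Big)^2,
\qquad\text{where } b=\log\frac{\sqrt\lambda\,\log\lambda}{\log N}.
\]
\textup{(c)} Between these ranges, $cN^{-\rho}(\log\log N)^{-20}\le\lambda\RB\le CN^{-\rho}$.
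\end{theorem}

\begin{proof}
The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
In range (a), benchmarking with $N$ samples per class is as accurate as classifying with about
\[
N\log\lambda\,\big(\log N/\sqrt\lambda\big)^{1+d/\gamma}
\]
samples per class. In range (b), with $\lambda=(\log N)^a$, the ratio $\RB/\RC$ is of order $(1-2/a+o(1))^2$. Taken together, the three parts show that $\RB/\RC\to0$ if and only if $\lambda\le(\log N)^{2+o(1)}$.
\end{remark}

\begin{remark}
Since $2\rho<1$, no estimator has MSE $O(1/N)$ uniformly under A.1 and A.2 for fixed $\lambda$, however large $\gamma$ is. Thus the parametric rate stated in \cite{nxh} cannot hold uniformly, as \cite{lns} already suggests. The proof in \cite[Appendix C]{nxh} takes the variance of a density ratio estimate at a single point to be $O(1/N)$, although that estimate uses only $o(N)$ samples.
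\end{remark}

\begin{remark}\label{rem:general}
The upper bounds for estimating $\int f^*$ from the Poisson batches use only $f_i\ge0$ and A.2. By thinning the batches, they extend to known unequal class probabilities $p_i$, with the prefactor $1/\lambda$ replaced by $\max_ip_i$.
\end{remark}

\section{Ensemble of Base Learners}\label{sec:ens}

We first explain the rate in (a) informally. The integral in \eqref{eq:bayes} averages over polynomially many independent cells, so we can afford to inflate the variance in each cell by a factor $e^{cL}$. A factor $e^{Ck}$ spent on one class resolves its density to within $\Delta_k/k$. Whether $f^*(x)$ exceeds a given level is the OR of $\lambda$ bits, and OR can be approximated by a polynomial of degree $O(\sqrt\lambda)$ \cite{ns}. Each monomial then involves only $O(\sqrt\lambda)$ classes. This suggests $k\asymp L/\sqrt\lambda$, for which $\Delta_k/k$ is the rate in (a).

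\subsection{Construction of the Ensemble Estimator}

Call $F:\R^\lambda\to\R$ \emph{band-limited} if $F(v)=\int e^{\ii\langle\xi,v\rangle}\sigma_F(d\xi)$ for a compactly supported complex measure $\sigma_F$. The support of $\sigma_F$ is the \emph{spectrum} of $F$, and we put $\|F\|_A=\|\sigma_F\|\ge\sup|F|$. Under multiplication, spectra add and this norm is submultiplicative. We say that $F$ has \emph{cost at most $\tau$ at scale $k$} if
\[
\Delta_k\|\xi\|_1+\Delta_k^2\|\xi\|_2^2/k\le\tau\quad\text{for all $\xi$ in the spectrum.}
\]

\begin{definition}
Fix $x$, $h=h_k$ and an integer $M$. Let $K^{(j)}=K_{2^{-j}h}(x,\cdot)$. For $z\in\mathbb C$, define
\[
K^z=K^{(0)}+\sum_{j=1}^Mz^j\big(K^{(j)}-K^{(j-1)}\big),\qquad
U_\xi(z)=\prod_{i=1}^\lambda\prod_{X\in\Pi_i}\Big(1+\frac{\ii\xi_iK^z(X)}{N'}\Big),
\]
where $\Pi_1,\dots,\Pi_\lambda$ are the processes of one batch. Let $\overline U_\xi$ be the sum of the coefficients of $z^0,\dots,z^M$ in $U_\xi(z)$. The ensemble estimator of $F(\bff(x))$ is
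\[
\widehat F(x)=\re\int\overline U_\xi\,\sigma_F(d\xi).
\]
\end{definition}

The ensembles of \cite{moon,nxh} combine bandwidths linearly. Here the bandwidths are combined multiplicatively, and the truncation in $z$ limits how often the noisy small bandwidths appear in any term.

\begin{theorem}\label{thm:ens}
There are constants $C_2,C_3$ with the following property. If $F$ has cost at most $\tau\ge1$ at scale $k$, and $M=\lceil C_2\tau\rceil$, then
\[
|\E\widehat F(x)-F(\bff(x))|\le\|F\|_A\,e^{-\tau},\qquad \E\widehat F(x)^2\le\|F\|_A^2\,e^{C_3\tau}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ens}.
\end{proof}

\begin{corollary}\label{cor:int}
Let $\kappa=d/\big(2(2\gamma+d)(2+C_3)\big)$. Let numbers $a(x)$ and band-limited functions $F_x$ depend measurably on $x$ and the first two batches. Suppose that every $F_x$ has cost at most $\kappa L$ at scale $k$, and that $\|F_x\|_A\le\eps e^{\kappa L}$. Compute $\widehat F_x(x)$ from the third batch with $\tau=\kappa L$, and put $\widehat I=\int(a(x)+\widehat F_x(x))\,dx$. Then
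\[
\Big\|\widehat I-\int f^*\Big\|_{L^2}\le2\eps+\sup_x\big\|a(x)+F_x(\bff(x))-f^*(x)\big\|_{L^2}.
\]
\end{corollary}

\begin{proof}
Condition on the first two batches. The mean of $\widehat I$ is within $\eps$ of $\int(a(x)+F_x(\bff(x)))\,dx$. The cells of side $h_k$ contribute independently, so the variance is at most $h_k^d\eps^2e^{(2+C_3)\kappa L}$. This is at most $\eps^2$ because $k\le\sqrt N$. Minkowski's inequality finishes the proof.
\end{proof}

\subsection{Chebyshev Polynomial Approximation of the Maximum}

Define polynomials in $y_1,\dots,y_J$ by
\begin{equation}\label{eq:rec}
P_0=1,\qquad P_j=P_{j-1}\Big(1-\tfrac43\,9^{j-1}y_jP_{j-1}\Big)^2 .
\end{equation}
This recursion nests the Chebyshev polynomial $T_3$. It is a scalar form of the interleaving of amplitude amplification and error reduction due to H{\o}yer, Mosca and de Wolf \cite{hmw}, which makes Grover search \cite{grover} robust to noise. The passage from quantum algorithms to approximating polynomials goes back to \cite{bbcmw}; see also \cite{ddw}. In our use, $y_j$ is the fraction of classes that pass $j$ successive noisy threshold tests. What we need in addition is control of both the $\ell_1$ and the $\ell_2$ norms of the frequencies.

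\begin{theorem}\label{thm:max}
Let $\eps>0$, let $r\ge1$ be an integer, and let $W=(3/2)^r\eps$. There is a band-limited $F:\R^\lambda\to[0,W]$ such that $|F(v)-\max_iv_i|\le2\eps$ whenever $0\le\max_iv_i\le W$. Its spectrum and norm satisfy
\[
\|\xi\|_1\le C\sqrt\lambda/\eps,\qquad\|\xi\|_2\le C\lambda^{1/4}/\eps,\qquad\|F\|_A\le We^{C\sqrt\lambda\,r^3}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

The optimal learner in range (a) centers the window $[0,W]$ at the base estimate $\tilde f^*(x)$. It applies Corollary~\ref{cor:int} to the translated function $F$, and outputs $1-\widehat I/\lambda$. In range (b), a Chebyshev test first checks that few classes lie above a given level, so that a polynomial of lower degree suffices.

\section{Limits of Benchmark Learning}\label{sec:lower}

Let $\varphi_1,\varphi_2,\varphi_3$ be translates of a smooth nonzero function $\varphi\ge0$, with disjoint compact supports in $(0,1)^d$. Fix $k$, $h=h_k$ and $1\le n\le\lambda-1$. On the cell $\mathsf c$ with corner $x_{\mathsf c}$, put $u=(x-x_{\mathsf c})/h$ and define
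\begin{equation}\label{eq:bumps}
f_i=1+c_*\Delta_k\theta_{\mathsf c,i}(\varphi_1-\varphi_2)(u)\quad(i\le n),\qquad
f_{n+1}=1+c_*\Delta_k(\varphi_2-\varphi_3)(u).
\end{equation}
Here $\theta_{\mathsf c,i}\in[-1,1]$, and any remaining densities equal $1$. By \eqref{eq:scale}, A.1 and A.2 hold if the constant $c_*$ is small. Class $n+1$ attains the maximum on the support of $\varphi_2$. Hence
\begin{equation}\label{eq:functional}
\int f^*=1+c_*\|\varphi\|_1\Delta_k\Big(1+h^d\sum_{\mathsf c}\max(0,\theta_{\mathsf c,1},\dots,\theta_{\mathsf c,n})\Big).
\end{equation}

For lower bounds we may give the learner Poisson processes with intensities $2Nf_i$. These contain $N$ points of every class, except with probability at most $\lambda e^{-cN}$. Let $Q_\theta$ be the law of the points of one class $i\le n$ in one cell, when $\theta_{\mathsf c,i}=\theta$. With $\psi=c_*\Delta_k(\varphi_1-\varphi_2)(u)$, we have $dQ_\theta/dQ_0=\prod_X(1+\theta\psi(X))$. This formula extends $Q_\theta$ to an entire function of $\theta$ whose values are complex measures.

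Take $c_*$ so small that $|\psi|\le1/8$ and $2N\int\psi^2\le k$. Since $\int\psi=0$, and $|s+\ii t|\le s+t^2$ for $s\ge1/2$, we get
\begin{equation}\label{eq:Q}
\|Q_\theta\|=\exp\Big(2N\int(|1+\theta\psi|-1)\Big)\le e^{k(\im\theta)^2}\qquad\text{if }|\re\theta|\le4 .
\end{equation}
For a measure $\mu$ on $[-1,1]$, write $\mu Q=\int Q_\theta\,\mu(d\theta)$.

\begin{theorem}\label{thm:transfer}
For each $B\ge1$ there are $A\ge1$ and $c>0$ such that the following holds for large $N$. Let $z\mapsto\mu_z$ be a trigonometric polynomial with a period at most $\pi k$, whose coefficients are complex measures on $[-1,1]$. Suppose that $\mu_z$ is a probability measure for real $z$, and let
\[
\mathcal M(z)=\int\max(0,\theta_1,\dots,\theta_n)\,d\mu_z^{\otimes n}.
\]
Assume that for some $z_1>0$ and $g\ge L^{-2}$:
\begin{enumerate}
\item[(i)] $\|\mu_zQ\|\le1+1/n$ whenever $|\im z|\le k/B$;
\item[(ii)] $\mathcal M(z_1)-\mathcal M(0)\ge g$, and $\mathcal M(z)\le Bg(1+|z|/z_1)^{1/2}$ for all real $z$;
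\item[(iii)] $k/z_1\ge AL$.
\end{enumerate}
Then $\lambda\RB\ge c\Delta_kg$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

The proof compares two mixtures, as in \cite{lns,cailow}. The signed measure that it places on $z$ plays the role of a dual polynomial for OR \cite{spalek,bt}. In range (a) we arrange that, for small $z$, each class exceeds a given level with probability of order $z^2$. The maximum then already changes at $z_1=n^{-1/2}$, and (iii) becomes $k\ge AL/\sqrt n$. The difficulty is to keep $\mu_z$ positive while satisfying (i), with almost no mass on $(0,1]$ at $z=0$.

\section{Conclusion}\label{sec:concl}

We determined the minimax rate for learning the Bayes error of smooth class densities, with its dependence on the number of classes. Below about $\log^2N$ classes, the advantage of benchmarking over classifying is governed by $\log N/\sqrt\lambda$. Above that point it is governed by the quadratic law of Theorem~\ref{thm:main}(b). The exact power of $\log\log N$ in the band (c) remains open, and the exponent $40$ has not been optimized. The results are asymptotic, the estimators use the smoothness parameters, and we make no claim of computational efficiency.

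\appendix

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

The excess error of a classifier is $\lambda^{-1}\int(f^*(x)-f_{\widehat C(x)}(x))\,dx$. For $\widehat C=\arg\max_i\tilde f_i$ the integrand is at most $2Z$, so Lemma~\ref{lem:pilot} gives the upper bound.

For the lower bound, take $k=\frac12\log\lambda$ and use the first formula in \eqref{eq:bumps} for all $\lambda$ classes. Set $\theta_{\mathsf c,i}=\mathbf 1\{i=I_{\mathsf c}\}$, where the labels $I_{\mathsf c}$ are independent and uniform. Let $\Lambda_i$ be the likelihood ratio $dQ_1/dQ_0$ evaluated at the points of class $i$ in cell $\mathsf c$. Under $Q_0^{\otimes\lambda}$ we have $\E\Lambda_i^2=\exp(2N\int\psi^2)\le\sqrt\lambda$. So any guess of $I_{\mathsf c}$ is correct with probability at most
\[
\lambda^{-1}\E\max_i\Lambda_i\le\lambda^{-1}(\lambda\sqrt\lambda)^{1/2}\le2^{-1/4}.
\]
Whenever $\widehat C(x)\ne I_{\mathsf c}$, the integrand is at least $c_*\Delta_k\varphi_1(u)$. Integrating over $x$ gives $\lambda\RC\ge c\Delta$. \qed

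\section{Proof of Theorem~\ref{thm:ens}}\label{app:ens}

Fix $\xi$ in the spectrum. Let $f_i^z=\int K^zf_i$ and $G(z)=\exp(\ii\sum_i\xi_if_i^z)$. The Poisson identity $\E\prod_{X\in\Pi_i}(1+\phi(X))=\exp(N'\int\phi f_i)$ gives
\[
\E U_\xi(z)=G(z),\qquad
\E|U_\xi(z)|^2=|G(z)|^2\exp\Big(\frac1{N'}\sum_i\xi_i^2\int|K^z|^2f_i\Big).
\]
For $|z|\le2^{\gamma/2}$, \eqref{eq:kernel} gives
\[
|f_i^z-f_i(x)|\le Ch^\gamma\sum_{j\ge0}2^{-j\gamma/2}\le C\Delta_k .
\]
Since $f_i(x)$ is real, $|G(z)|\le e^{C\tau}$ on this disk. For $|z|=2^{-d}$ we have $\|K^z\|_2\le Ch^{-d/2}\sum_{j\ge0}2^{-jd/2}$. As $1/(Nh^d)\asymp\Delta_k^2/k$, it follows that $\E|U_\xi(z)|^2\le e^{C\tau}$ on this circle.

Cauchy's formula on $|z|=2^{-d}$ shows that $\|\overline U_\xi\|_{L^2}\le2^{dM+1}e^{C\tau}$. It also shows that $\E\overline U_\xi$ is the sum of the first $M+1$ Taylor coefficients of $G$. Cauchy's estimate on $|z|=2^{\gamma/2}$ then gives
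\[
|\E\overline U_\xi-G(1)|\le C2^{-\gamma M/2}e^{C\tau}.
\]
Finally, $K^z=K^{(M)}$ at $z=1$, so $|G(1)-e^{\ii\langle\xi,\bff(x)\rangle}|\le C\tau2^{-\gamma M}$.

For large $C_2$, the last two errors sum to at most $e^{-\tau}$. For a suitable $C_3$ we then have $\|\overline U_\xi\|_{L^2}\le e^{C_3\tau/2}$. Integrating against $|\sigma_F|$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

We first build a test for one coordinate, then a test for the maximum, and finally combine such tests by bisection.

\begin{lemma}\label{lem:ind}
Let $I$ be an interval of length $W$, let $0<\eta\le W$, and let $0<\delta\le1/2$. There is a band-limited $g:\R\to[0,1]$ such that $g\ge1-\delta$ on $I$, and $g\le\delta$ at distance at least $\eta$ from $I$. Its spectrum lies in $[-\omega,\omega]$ with $\omega=C\log(1/\delta)/\eta$, and $\|g\|_A\le W\omega$.
\end{lemma}

\begin{proof}
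Let $m=\lceil\log_2(2/\delta)\rceil$. We have $\int_{|s|\ge2}\sinc^{2m}s\,ds\le4^{1-m}$ and $\int_{-1}^1\sinc^{2m}s\,ds\ge2^{1-m}$. So the probability density proportional to $\sinc^{2m}(4u/\eta)$ has mass at most $\delta$ outside $[-\eta/2,\eta/2]$. Convolve it with the indicator of the $\eta/2$-neighborhood of $I$. The Fourier transform of the result is bounded by $2W$ and vanishes outside $[-8m/\eta,8m/\eta]$.
\end{proof}

\begin{lemma}\label{lem:search}
If $1\ge y_1\ge\dots\ge y_J\ge0$, the polynomial in \eqref{eq:rec} satisfies
\[
0\le P_J\le1,\qquad 9^Jy_JP_J\le1,\qquad 1-P_J\le\tfrac83\sum_{j=1}^J9^{j-1}y_j .
\]
It has degree $2\cdot3^{J-j}$ in $y_j$ and total degree less than $3^J$. The absolute values of its coefficients sum to at most $\exp(C3^J)$.
\end{lemma}

\begin{proof}
Put $a_j=9^{j-1}y_jP_{j-1}$, so that $a_1=y_1\in[0,1]$. If $a_j\in[0,1]$, then
\[
9^jy_jP_j=a_j(3-4a_j)^2=T_3(\sqrt{a_j})^2\le1 .
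\]
Since $y_{j+1}\le y_j$, this gives $a_{j+1}\in[0,1]$. Thus each factor of $P_J=\prod_j(1-4a_j/3)^2$ lies in $[0,1]$ and is at least $1-8a_j/3$. The three inequalities follow.

The degrees follow directly from \eqref{eq:rec}. The sums $s_j$ of absolute coefficients satisfy $s_0=1$ and $s_j\le81^js_{j-1}^3$. Hence $\log s_J\le\sum_jj3^{J-j}\log81\le C3^J$.
\end{proof}

\begin{lemma}\label{lem:thr}
For $t\in\R$ and $0<\eta\le W$, there is a band-limited $\Phi:\R^\lambda\to[0,1]$ such that
\[
\Phi(v)\ge\tfrac{15}{16}\ \text{ if }\max_iv_i\le t,\qquad
\Phi(v)\le\tfrac1{16}\ \text{ if }\max_iv_i\in I:=[t+\eta,t+\eta+W].
\]
On its spectrum, $\|\xi\|_1\le C\sqrt\lambda/\eta$ and $\|\xi\|_2\le C\lambda^{1/4}/\eta$. Also $\log\|\Phi\|_A\le C\sqrt\lambda\log(2W/\eta)$.
\end{lemma}

\begin{proof}
Let $J$ be the least integer with $9^J\ge32\lambda$. Let $g_j$ be given by Lemma~\ref{lem:ind} for $I$, $\eta$ and $\delta=100^{-j}$. Take independent Bernoulli variables $B_{i,j}$ with means $g_j(v_i)$, and define
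\[
y_j=\frac1\lambda\sum_{i=1}^\lambda B_{i,1}\cdots B_{i,j},\qquad \Phi(v)=\E P_J(y_1,\dots,y_J).
\]
Lemma~\ref{lem:search} applies to every realization. If $\max_iv_i\le t$, then $\E y_j\le100^{-j}$, so $1-\Phi\le\frac83\cdot\frac1{91}<\frac1{16}$. If $\max_iv_i\in I$, then $y_J\ge1/\lambda$ except with probability at most $1/99$, so $\Phi\le\frac1{32}+\frac1{99}<\frac1{16}$.

Now expand $P_J$, using $B_{i,j}^2=B_{i,j}$. The expectation of each monomial in the $y_j$ is a convex combination of products
\[
\prod_{j=1}^J\prod_{i\in S_j}g_j(v_i),\qquad |S_j|\le\sum_{l=j}^J2\cdot3^{J-l}\le3^{J-j+1}.
\]
A frequency of such a product is a sum of $J$ vectors. The $j$th vector has at most $3^{J-j+1}$ nonzero entries, each of size at most $Cj/\eta$. Therefore
\[
\|\xi\|_1\le\frac C\eta\sum_jj3^{J-j}\le\frac{C3^J}\eta,\qquad
\|\xi\|_2\le\frac C\eta\sum_jj3^{(J-j)/2}\le\frac{C3^{J/2}}\eta .
\]
In the same way, $\log\|\Phi\|_A\le C3^J+\sum_j3^{J-j+1}\log(CjW/\eta)$. Since $3^J\asymp\sqrt\lambda$, the lemma follows.
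\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:max}.}
Let $w_j=(3/2)^j\eps$ and $v^*=\max_iv_i$. For $j\ge1$ and $[a,a+w_j]\subset[0,W]$, take $\Phi$ from Lemma~\ref{lem:thr} with $t=a+w_j/3$ and $\eta=w_j/3$. Amplify it by majority vote:
\[
\Psi_{j,a}=\sum_{l>j/2}\binom jl\Phi^l(1-\Phi)^{j-l}.
\]
Suppose that $v^*\in[0,W]$. Then $\Psi_{j,a}\ge1-2^{-j}$ if $v^*\le a+w_j/3$, and $\Psi_{j,a}\le2^{-j}$ if $v^*\ge a+2w_j/3$. Define
\[
F_{0,a}=a,\qquad F_{j,a}=\Psi_{j,a}F_{j-1,a}+(1-\Psi_{j,a})F_{j-1,a+w_j/3},\qquad F=F_{r,0}.
\]
All these functions take values in $[0,W]$.

The two terms of $F_{j,a}$ correspond to the left and right two-thirds of $[a,a+w_j]$. Passing to one of these subintervals increases the distance to $v^*$ by at most $w_j/3$. A subinterval for which the distance increases has weight at most $2^{-j}$. By induction,
\[
|F_{j,a}(v)-v^*|\le\dist(v^*,[a,a+w_j])+\eps+\tfrac13\sum_{l=1}^j2^{-l}w_l .
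\]
Hence $|F(v)-v^*|\le2\eps$.

Level $j$ uses at most $j$ factors $\Phi$, and $\sum_jj/w_j\le C/\eps$. This gives both spectral bounds. Level $j$ multiplies the bound on the norm by at most $1+2(1+2\|\Phi\|_A)^j\le e^{Cjr\sqrt\lambda}$. Taking the product over $j\le r$ gives the bound on $\|F\|_A$. \qed

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

We use the function
\begin{equation}\label{eq:V}
V(y)=\frac{\sin2y}{\pi y}\prod_{j\ge1}\sinc\frac y{2j^2}.
\end{equation}
Its Fourier transform is $\mathbf 1_{[-2,2]}$ convolved with uniform laws whose half-widths sum to $\pi^2/12<1$. So $V$ is a Schwartz function, and $\int V(y)e^{\ii\omega y}dy=1$ for $|\omega|\le1$. The factors with $4j^2\le|y|$ have modulus at most $1/2$, so $|V(y)|\le Ce^{-c\sqrt{|y|}}$.

For $0<\eta\le1$, put $D=\eta/z_1$ and define the signed measure
\[
\alpha=\delta_{z_1}-\delta_0-D\big(V(Dz-\eta)-V(Dz)\big)\,dz .
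\]
It annihilates $e^{\ii\omega z}$ for $|\omega|\le D$. We have $|V(u-\eta)-V(u)|\le C\eta(1+|u|)^{-2}$. By (ii),
\[
\int\mathcal M\,d\alpha\ge g-C\eta Bg\int\frac{(1+|u|/\eta)^{1/2}}{(1+|u|)^2}\,du\ge g(1-CB\sqrt\eta).
\]
Fix $\eta=\eta(B)$ so that the right side is at least $g/2$. Since $\alpha$ has total mass zero, $\alpha=w(\alpha_+-\alpha_-)$ for probability measures $\alpha_\pm$ and some $1\le w\le C$.

Define two priors as follows. Independently in each cell, draw $z$ from $\alpha_\pm$, and then draw $\theta_{\mathsf c,1},\dots,\theta_{\mathsf c,n}$ independently from $\mu_z$. By \eqref{eq:functional}, the two prior means of $\int f^*$ differ by some $4\zeta\ge c\Delta_kg$. The prior standard deviations are at most $C\Delta_kh^{d/2}=o(\zeta)$.

Given $z$, the first $n$ classes in a cell have joint law $\mathbf Q_z=(\mu_zQ)^{\otimes n}$. This is a trigonometric polynomial in $z$ whose frequencies are at least $2/k$ apart. By (i), $\|\mathbf Q_z\|\le e$ for $|\im z|\le k/B$. Shifting the contour shows that its coefficient at frequency $\omega$ has norm at most $e^{1-|\omega|k/B}$. Summing over $|\omega|>D$ and using (iii),
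\[
\Big\|\int\mathbf Q_z\,\alpha(dz)\Big\|\le CBe^{-Dk/B}\le CBN^{-\eta A/B}\le N^{-2}
\]
for $A=3B/\eta$. There are at most $N$ cells, and the other classes do not depend on the prior. So the two laws of the whole data set differ by at most $1/N$ in norm.

Suppose that an estimator of $\int f^*$ had root MSE at most $\zeta/4$ throughout the model. Comparing it with the midpoint of the prior means would give a test with both error probabilities at most $1/16+o(1)$. This is impossible, so $\lambda\RB\ge\zeta/4$. \qed

\section{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:upper}

It suffices to estimate $\int f^*$ at the stated rates.

\subsection*{Part (a)}

Let $k=L/\sqrt\lambda$ and $\eps=C_4\Delta_k/k$, where $C_4\ge1$ is a large constant. Then $\eps$ has the required order, and $\Delta/\eps\le L$. Let $r\ge1$ be the least integer with $W=(3/2)^r\eps\ge2L\Delta$, so that $r\le C\ell$. With $F$ from Theorem~\ref{thm:max}, set
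\[
a(x)=\tilde f^*(x)-W/2,\qquad F_x(v)=F(v_1-a(x),\dots,v_\lambda-a(x)).
\]
The cost of $F_x$ at scale $k$ is at most $C\sqrt\lambda\,k/C_4\le\kappa L$. Also $\|F_x\|_A\le\eps e^{C\sqrt\lambda\,\ell^3}\le\eps e^{\kappa L}$.

The error $|a(x)+F_x(\bff(x))-f^*(x)|$ is at most $2\eps$ if $Z\le W/2$, and at most $2Z$ otherwise. By Lemma~\ref{lem:pilot}, its $L^2$ norm is at most $2\eps+C\Delta2^{-L/4}\le C\eps$. Corollary~\ref{cor:int} completes the proof.

\subsection*{Part (b)}

Let $k=\log\lambda$, so that $\Delta_k=\Delta$ and $\log k\le b\le k$. Put
\[
W=2C_1\Delta,\qquad\eps=C_5\Delta(b/k)^2,\qquad n'=\lambda e^{-14b},
\]
where $C_5\ge1$ is chosen in Step 1. Fix $c_0\le1/28$ so small that $b\le c_0k$ implies $\eps\le W$. If $b>c_0k$, the base learner attains the rate by Lemma~\ref{lem:pilot}. So assume that $b\le c_0k$. Then
\begin{equation}\label{eq:nprime}
n'\ge\sqrt\lambda,\qquad \sqrt{n'}=(L/k)e^{-6b}\le Lk^{-7},\qquad \eps\ge\Delta/k^2 .
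\end{equation}
Fix $x$. Call a level $t$ \emph{sparse} if at most $n'/8$ of the numbers $f_i(x)$ lie in $(t+\eps,t+4W)$.

\medskip\noindent\textbf{Step 1: screening the levels.}
Let $y(s)=\sinc(s-1)/\sinc1$. Then $|y|\le1$ on $(-\infty,0]$, and by concavity $y(s)\ge1+s/6$ on $[0,1]$. Its spectrum is $[-1,1]$, and $\|y\|_A\le1.2$. Define
\[
\chi_t(u)=T_m\Big(y\Big(\frac{u-t}{4W}\Big)\Big)^2,\qquad m=\Big\lfloor\frac{k}{4(\log81+3C_3)}\Big\rfloor .
\]
The absolute coefficients of $T_m$ sum to at most $(1+\sqrt2)^m$, so $\|\chi_t\|_A\le9^m$. The function $v\mapsto\chi_t(v_i)$ has cost at most $3m$ at scale $k$.

Apply Theorem~\ref{thm:ens} to this function, with $\tau=3m$ and the second batch. We obtain estimators of $\chi_t(f_i(x))$ that are independent over $i$, with bias at most $1$ and second moment at most $\lambda^{1/4}$. Clipping them to $[-\lambda^{1/4},\lambda^{1/4}]$ changes their means by at most $1$. By Hoeffding's inequality, the average $\bar\chi_t$ of the clipped estimators is within $3$ of $\lambda^{-1}\sum_i\chi_t(f_i(x))$, except with probability at most $2e^{-\sqrt\lambda/2}\le2N^{-1/2}$.

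If $f^*(x)\le t$, the true average is at most $1$. If $t$ is not sparse, we use $T_m(1+s)\ge\frac12e^{m\sqrt s/2}$ for $0\le s\le1$. The true average is then at least
\[
\tfrac1{32}\exp\Big(-14b+m\sqrt{\eps/(24W)}\Big)\ge\tfrac1{32}\exp\big((c\sqrt{C_5}-14)b\big)>7
\]
for large $C_5$. Let $Y_t=\mathbf 1\{\bar\chi_t\le4\}$. For each $t$, except with probability at most $2N^{-1/2}$, we have $Y_t=1$ if $f^*(x)\le t$, and $Y_t=0$ if $t$ is not sparse.

\medskip\noindent\textbf{Step 2: testing a sparse level.}
Take $g_t$ from Lemma~\ref{lem:ind} with $I=[t+2\eps,t+2\eps+W]$, $\eta=\eps$ and $\delta=\lambda^{-2}$. Its frequencies are at most $Ck^3/\Delta$, and $\|g_t\|_A\le Ck^3$.

Let $J$ be the least integer with $9^J\ge n'k^2$. Put $D=3^J\le3k\sqrt{n'}$ and $p(s)=P_J(s/n',\dots,s/n')$. By Lemma~\ref{lem:search}, $p(0)=1$ and $0\le p\le k^{-2}$ on $[1,n']$. Also $|p|\le e^{CDk}$ on $[0,\lambda]$. Define $\Phi_t(v)=\E p(S)$, where $S$ is a sum of independent Bernoulli variables with means $g_t(v_i)$.

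The function $\Phi_t$ is a multilinear polynomial of degree at most $D$ in the $g_t(v_i)$. Its absolute coefficients sum to at most $e^{CD}\lambda^D$. By \eqref{eq:nprime}, its cost at scale $k$ is at most $CDk^5=o(L)$, and $\|\Phi_t\|_A\le e^{CDk}=N^{o(1)}$.

Suppose that $t$ is sparse and $v=\bff(x)$. Then $\E S\le n'/6$, so Chernoff's bound gives $\Pr(S>n')\le2^{-n'}$. Since $Dk=o(n')$, this event contributes $O(k^{-2})$ to $\Phi_t(v)$. It follows that $|\Phi_t(v)|\le2$. Moreover, $\Phi_t(v)=1+O(k^{-2})$ if $f^*(x)\le t$, and $\Phi_t(v)=O(k^{-2})$ if $f^*(x)\in I$.

\medskip\noindent\textbf{Step 3: integrating over levels.}
A level that is not sparse lies below $f^*(x)$. For such a level, Step 1 gives $\|Y_t\Phi_t(\bff(x))\|_{L^2}\le N^{-1/4+o(1)}$. Together with Step 2, this shows that
\[
\big\|Y_t\Phi_t(\bff(x))-\mathbf 1\{f^*(x)\le t\}\big\|_{L^2}\le
\begin{cases}Ck^{-2}&\text{if $f^*(x)\le t$ or $f^*(x)\in I$,}\\ C&\text{otherwise.}\end{cases}
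\]
Now set
\[
a(x)=\tilde f^*(x)-W/2,\qquad F_x(v)=\int_{a(x)}^{a(x)+W}\big(1-Y_t\Phi_t(v)\big)\,dt .
\]
By Step 2, these satisfy the hypotheses of Corollary~\ref{cor:int}.

Condition on the first batch. If $Z\le W/2$, then $f^*(x)\in[a(x),a(x)+W]$, and the second case above occurs on a set of levels of length at most $2\eps$. So $a(x)+F_x(\bff(x))$ has $L^2$ error at most $C(\eps+Wk^{-2})\le C\eps$. If $Z>W/2$, the error is at most $CZ$. By Lemma~\ref{lem:pilot}, this event contributes at most $C\Delta\lambda^{-1/4}\le C\eps$. Corollary~\ref{cor:int} completes the proof.

\subsection*{Part (c)}

Add classes with intensity zero until there are $\lceil L^2\rceil$ classes, as Remark~\ref{rem:general} allows. This does not change $f^*$. Part (b) then estimates $\int f^*$ with error at most $CN^{-\rho}\ell^{\rho-2}(\log\ell)^2\le CN^{-\rho}$. \qed

\section{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{app:lower}

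Both ranges use the following extrapolation lemma. We then treat the simpler part (b) first.

\begin{lemma}\label{lem:extra}
Let $r,s\in(0,1]$, let $m\ge1$ be an integer, and let $\beta$ be a finite positive measure on $[0,rs^2]$. There is a signed measure $\beta'$ on $[-r,0]$, with the same total mass as $\beta$, such that
\[
\|\beta'\|\le e^{2ms}\|\beta\|,\qquad\|(\beta-\beta')Q\|\le2e^{2ms}\|\beta\|\,e^{16kr^2}4^{-m}.
\]
\end{lemma}

\begin{proof}
Consider a polynomial of degree at most $m$ that is bounded by $1$ on $[-r,0]$. By the extremal property of $T_m$, it is bounded by $T_m(1+2s^2)\le e^{2ms}$ on $[0,rs^2]$. The Hahn--Banach and Riesz theorems give $\beta'$ with the stated norm and with the same moments as $\beta$ up to degree $m$.

By \eqref{eq:Q} and Cauchy's estimate on $|\theta|=4r$, the Taylor polynomial of $Q_\theta$ of degree $m$ has error at most $e^{16kr^2}4^{-m}$ on $[-r,r]$. The measure $\beta-\beta'$ annihilates this polynomial.
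\end{proof}

\subsection*{Part (b)}

Take $n=\lambda-1$, $k=\log\lambda$, $m=\lceil14k\rceil$, $s=b/(2m)$ and $p=e^{-b}/2$. Apply Lemma~\ref{lem:extra} with $r=1$ and $\beta=\delta_{s^2}$. For real $z$,
\[
\mu_z=p|\beta'|+(1-p\|\beta'\|)\delta_0+p\sin^2(z)\,(\beta-\beta')
\]
is a probability measure. We have $p\|(\beta-\beta')Q\|\le e^{-3k}$, and $|\sin^2z|\le e^{2k}$ for $|\im z|\le k$. This gives condition (i) of Theorem~\ref{thm:transfer}.

Next, $\mathcal M(z)=s^2\big(1-(1-p\sin^2z)^n\big)$. Let $z_1=(np)^{-1/2}$, which is at most $1$ by the definition of $b$. Then (ii) holds with $g=s^2/2$ and $B=2$. Since $b\ge\max(1,k/2-\ell)$, we have $g\ge c/\ell^2\ge L^{-2}$. Finally,
\[
k/z_1\ge\tfrac12k\sqrt\lambda\,e^{-b/2}=\tfrac12Le^{b/2}\ge\tfrac12L\sqrt k,
\]
so (iii) holds for large $N$. Hence $\lambda\RB\ge c\Delta(b/\log\lambda)^2$.

\subsection*{Parts (a) and (c)}

Let $n=\min(\lambda,\lfloor L^2\ell^{-40}\rfloor)-1$, $z_1=n^{-1/2}$ and $k=AL/\sqrt n$, where $A\ge1$. Then (iii) holds, and $\ell^{20}\le k\le AL$. We will verify (i) and (ii) with $g=c/k$ and with a constant $B$ that does not depend on $A$. Taking $A$ from Theorem~\ref{thm:transfer} then gives
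\[
\lambda\RB\ge c\Delta_k/k\asymp N^{-\rho}(\sqrt n/L)^{1-\rho},
\]
which proves both parts. We describe measures in the rescaled variable $y=k\theta\in[-k,k]$.

\medskip\noindent\textbf{Step 1: an almost one-sided function with a spectral gap.}
There are an absolute constant $\Omega\in(0,1]$ and a real Schwartz function $\nu$, whose Fourier transform vanishes on $[-\Omega,\Omega]$, such that
\begin{equation}\label{eq:nu}
\nu\ge1\text{ on }[0,1],\qquad\nu(y)\ge-(2y)^{-11}\text{ for }y\ge1,\qquad|\nu(y)|\le Ce^{-c\sqrt{|y|}}.
\end{equation}
To see this, take $\phi\in C_c^\infty(\R)$ with $\phi\ge2$ on $[0,1]$ and $\phi\ge0$ on $[0,\infty)$. Adjust $\phi$ on the negative axis so that its moments of orders $0,\dots,10$ vanish. Let $V_\Omega(y)=\Omega V(\Omega y)$, with $V$ from \eqref{eq:V}. Taylor's theorem gives
\[
|\phi*V_\Omega(y)|\le C\Omega^{12}(1+\Omega|y|)^{-11}\le C\Omega(1+|y|)^{-11}.
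\]
So $\nu=\phi-\phi*V_\Omega$ has all the stated properties for small $\Omega$.

\medskip\noindent\textbf{Step 2: each scale covers the negative part of the finer scales.}
Define the integer $J$ by $16^J\le k<16^{J+1}$. Let $t_j(z)=16^j\sin^2(z/4^j)$. For real $z$, the inequality $|\sin4u|\le4|\sin u|$ shows that $t_j(z)$ is nondecreasing in $j$. Also $t_j(z)\le\min(16^j,z^2)$. Put
\[
q_z(y)=\sum_{j=0}^J2^{-10j}t_j(z)\,\nu(2^{-j}y),\qquad\bar q(y)=\sum_{j=0}^J2^{-6j}|\nu(2^{-j}y)|,
\]
so that $|q_z|\le\bar q$ for real $z$. On $[0,1]$ we have $q_z\ge\sin^2z$. If $2^{l-1}<y\le2^l$ with $1\le l\le J$, the terms with $j>l$ are nonnegative, and \eqref{eq:nu} gives
\[
q_z(y)\ge t_l(z)\Big(2^{-10l}-\sum_{j<l}2^{-10j}2^{-11(l-j)}\Big)\ge0 .
\]
For $y>2^J$, the same estimate of the negative terms gives $q_z(y)\ge-2^{-10J}t_J(z)$. For $y>w:=2^J\ell^3$, we have $\bar q(y)\le Ce^{-c\ell^{3/2}}\le L^{-10}$.

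It remains to cover the interval $(2^J,w]$. Let $\beta$ be Lebesgue measure on $[0,w]$, and let $m=\lceil10\ell\rceil$. Since $k\ge\ell^{20}$, we have $w\le4^{J+1}$ and $wm^2\le C\sqrt k$. Apply Lemma~\ref{lem:extra}, in the variable $\theta$, with $r=wm^2/k$ and $s=1/m$. In the variable $y$, it gives $\beta'$ on $[-k,0]$ with the same mass as $\beta$ and
\begin{equation}\label{eq:last}
\|\beta'\|\le e^2w,\qquad\|(\beta-\beta')Q\|\le CwL^{-13}.
\end{equation}
On $[-k,k]$, define
\[
\tilde\mu_z=\Big(e^{-y^2/k}q_z(y)+\bar q(y)\mathbf 1_{y<0}+L^{-10}\mathbf 1_{y>0}\Big)dy
+2^{-10J}t_{2J}(z)(\beta-\beta')+4^{-J}|\beta'| .
\]
For real $z$ we have $t_J\le t_{2J}$ and $2^{-10J}t_{2J}\le4^{-J}$. So the preceding bounds show that $\tilde\mu_z$ is a positive measure. Its mass is at most an absolute constant $C_6$. Therefore
\[
\mu_z=\delta_0+C_6^{-1}\big(\tilde\mu_z-\tilde\mu_z(\R)\delta_0\big)
\]
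is a probability measure for real $z$. It is a trigonometric polynomial in $z$ with period $16^J\pi\le\pi k$.

\medskip\noindent\textbf{Step 3: condition (i).}
We have
\[
C_6(\mu_z-\mu_0)Q=\sum_{j=0}^J2^{-10j}t_j(z)\Gamma_j+2^{-10J}t_{2J}(z)(\beta-\beta')Q,
\]
where
\[
\Gamma_j=\int_{-k}^ke^{-y^2/k}\nu(2^{-j}y)\,(Q_{y/k}-Q_0)\,dy .
\]
By Step 1, $\nu(2^{-j}y)$ is an integral of exponentials $e^{\ii\omega y}$ with $|\omega|\ge2^{-j}\Omega$, against a measure of norm at most $C$. By \eqref{eq:Q}, for $y=u+\ii v$ with $|u|\le k$,
\[
\big\|e^{-y^2/k}e^{\ii\omega y}(Q_{y/k}-Q_0)\big\|\le2\exp\big(-u^2/k+2v^2/k-\omega v\big).
\]
For each $\omega$, move the path of integration to height $v=\operatorname{sign}(\omega)\,2^{-j}\Omega k/4$. The exponent is at most $-4^{-j}\Omega^2k/8$ on the horizontal segment, and at most $-7k/8$ on the two vertical segments. Hence
\[
\|\Gamma_j\|\le Ck\exp(-4^{-j}\Omega^2k/8).
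\]
For $|\im z|\le\Omega^2k/32$, we have $|t_j(z)|\le16^j\exp(4^{-j}\Omega^2k/16)$. In particular, $2^{-10J}|t_{2J}(z)|\le e\,4^{-J}$. For $j\le J$, we have $4^{-j}k\ge\sqrt k\ge\ell^{10}$. Together with \eqref{eq:last}, these bounds give, on this strip,
\[
\|\mu_zQ\|\le1+Cke^{-c\ell^{10}}+CL^{-13}\le1+1/n .
\]

\medskip\noindent\textbf{Step 4: condition (ii).}
Using $t_j(z)\le z^2$ and $w\le4^{J+1}$, we get for real $z$
\[
\int_{y>0}y^4\,d\mu_z\le Cz^2\Big(\sum_j2^{-5j}+2^{-10J}w^5\Big)+k^5L^{-10}\le C(z^2+1/n).
\]
It follows that
\[
k\mathcal M(z)\le\Big(n\int_{y>0}y^4\,d\mu_z\Big)^{1/4}\le C(1+|z|/z_1)^{1/2}.
\]
At $z=0$, only the term $L^{-10}$ charges the positive axis, so $k\mathcal M(0)\le nk^2L^{-10}\to0$. At $z=z_1$, we have $\mu_{z_1}([1/2,1])\ge c\sin^2z_1\ge c/n$, so $k\mathcal M(z_1)\ge c$.

Thus (i) and (ii) hold with $g=c/k\ge L^{-2}$ and an absolute constant $B$. This completes the proof. \qed

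\end{document}
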